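# Necessary and Sufficient Descent Conditions for Multi-Objective Model Predictive Control with One-Step Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-objective model predictive control (MOMPC), stability is enforced by restricting which Pareto-optimal solution may be selected. Several sufficient restrictions are known. This paper determines which restrictions are necessary. It treats all decision schemes that use only the current Pareto front, the previous cost vector and the cost vector of the shifted previous solution, and that are invariant under a common rescaling of the objectives. If such a scheme stabilizes every linear-quadratic problem with standard terminal ingredients at one fixed horizon, then on these problems it keeps a fixed mean of the objectives from increasing. Further invariances determine this mean. If the scheme disregards the units, offsets and numbering of the objectives, it is stabilizing if and only if no objective ever increases. Among convex descent conditions that disregard only units and numbering, there is a largest stabilizing one. It is a single linear inequality, it is strictly weaker than componentwise descent, and it also stabilizes nonlinear systems. For schemes that disregard units, the individual performance guarantees on linear-quadratic problems are characterized as well. The main tool is a realization theorem by which every cycle of quadratic decision problems occurs exactly in the closed loop of a linear system.

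**Keywords:** multi-objective model predictive control, decision-making, descent condition, converse theorem, revealed preference

## 1 Introduction

A multi-objective model predictive controller faces a Pareto front at every sampling instant and has to pick one of its points. This decision-making (DM) is what allows preferences to change online. It also breaks the usual stability argument, because no scalar optimal value is available as a Lyapunov function.

There are two common remedies. The first fixes a ranking of cost vectors, for instance by the distance to a utopia point [5] or lexicographically [6]. The second leaves the selection open and imposes a descent condition. Let $p$ be the previous cost vector, $c$ the cost vector of the shifted previous solution, and $p^+$ the new cost vector. Grüne and Stieler [3] require $p^+\le c$ and obtain a performance bound for each objective. Eichfelder et al. [4] require $p_1^+\le c_1$ only. Bemporad and Muñoz de la Peña [2] bound a weighted sum with time-varying weights, and Niepötter et al. [7] restrict the switching among several controllers. These last two approaches store additional data.

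The closest earlier work is that of Herrmann-Wicklmayr and Flaßkamp [1]. They use the individual minima (IM) of the objectives to make the DM insensitive to objective ranges, and they prove asymptotic stability under the condition
$$p^+\le p. \tag{1}$$
They observe that no weaker condition prevents every objective from increasing, and that their argument does not give the performance bounds of [3].

All of these results are sufficient conditions. They leave open whether objectives must be prevented from increasing at all, whether a well-designed selection rule could replace the descent condition, and whether the loss of performance bounds is real. This paper answers these questions for schemes that decide on the basis of $p$, $c$ and the current front and are invariant under a common rescaling of all objectives. No continuity is assumed. A scheme is called stabilizing if it achieves convergence for every problem of a given class. The contribution has four parts.

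1. *Converse theorem:* A stabilizing scheme keeps one fixed mean of the objectives from increasing (Theorem 2). If the scheme disregards units or offsets, this mean can be taken to be geometric or arithmetic, respectively (Theorem 3).

2. *Largest DM spaces:* For schemes that disregard the units, offsets and numbering of the $m$ objectives, (1) is necessary and sufficient. Among convex descent conditions that disregard only units and numbering, the largest stabilizing one is
$$\frac1m\sum_{i=1}^m\frac{p_i^+}{p_i}\le1. \tag{2}$$
A scheme that uses only the current front is stabilizing exactly if it minimizes a fixed mean (Theorems 4 and 5).

3. *Performance:* A scheme that disregards units bounds the $i$-th closed-loop cost by $1/\theta$ times its first prediction on all linear-quadratic problems exactly if it enforces $p_i^+\le(1-\theta)p_i+\theta c_i$ on them (Theorem 6).

4. *Long horizons:* For monotone conditions on $(p,p^+)$, necessity persists for all horizons $N\ge3$, including $N=\infty$, and with a common terminal cost (Theorem 7). On a four-state example, all six DM methods of [1] diverge without a descent condition, even for a constant preference.

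Several ideas come from economics. Constructing a homogeneous utility function from chains of choices is standard in revealed preference theory [8], and choice from Pareto fronts was studied in this spirit in [9]. The correspondence between invariances and geometric, arithmetic or dictatorial aggregation is classical in social choice [10] and was recently used for control design in [11]. In those works, consistency of the choices is postulated. Here it is derived from closed-loop stability by means of a realization theorem (Theorem 1). The form of (2) is that of proportional fairness [12].

Section 2 introduces the problems and decision schemes. Section 3 proves the realization theorem, and Section 4 derives the necessary and the sufficient conditions. Section 5 contains the example, and Section 6 concludes.

**Notation.** Inequalities between vectors, including strict ones, hold componentwise. The vector of ones is $\mathbf 1$, and $|\cdot|$ is the Euclidean norm. The unit simplex in $\mathbb R^m$ is $\mathbb F$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at zero. Throughout, $m\ge2$.

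## 2 Multi-Objective Model Predictive Control

### 2.1 Problem Statement

Consider the system $z^+=f(z,v)$ with constraints $z\in\mathbf Z$, $v\in\mathbf V$ and a horizon $N\ge1$. A *plan* at $z$ is an input sequence $(v_0,\dots,v_{N-1})$ that satisfies the constraints from $z_0=z$ and ends with $z_N\in\mathbf Z_0$. Its cost vector $\mathcal J$ has the components
$$J_i=\sum_{j=0}^{N-1}\ell_i(z_j,v_j)+F_i(z_N),\qquad i=1,\dots,m.$$
The *upper image* $S(z)$ is the set of cost vectors of all plans at $z$, plus $\mathbb R^m_{\ge0}$. A point $y\in S(z)$ is *nondominated* if no other $y'\in S(z)$ satisfies $y'\le y$. These points form the Pareto front, and the corresponding plans are *efficient*.

**Assumption 1 (Stage costs and terminal ingredients).** There are $\alpha,\alpha_F\in\mathcal K$ such that the following holds for all $i$.

- (A1) $\ell_i(z,v)\ge\alpha(|z|)$.
- (A2) The origin is an interior point of $\mathbf Z_0\subseteq\mathbf Z$. There is a feedback $\kappa:\mathbf Z_0\to\mathbf V$ that keeps $\mathbf Z_0$ invariant, and on $\mathbf Z_0$,
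$$0\le F_i(z)\le\alpha_F(|z|),\qquad F_i(f(z,\kappa(z)))+\ell_i(z,\kappa(z))\le F_i(z).$$
- (A3) Every upper image has the form $Y+\mathbb R^m_{\ge0}$ with $Y$ compact.
- (A4) On any set of states and plans on which $\min_iJ_i$ is bounded, $\max_iJ_i$ is bounded.

Conditions (A1)–(A3) follow from the assumptions of [1]. Condition (A4) holds for continuous costs on compact constraint sets and for positive definite quadratic costs. It is not needed for the stability of (2).

The class of problems satisfying Assumption 1 is denoted by $\mathcal N$. Its subclass $\mathcal L$ of *linear-quadratic (LQ) problems* consists of the unconstrained problems with linear $f$ and $\kappa$, positive definite quadratic $F_i$, and $\ell_i=z^\top Q_iz+v^\top R_iv$ with $Q_i,R_i\succ0$.

At time $k$, an efficient plan with cost vector $p_k$ is selected at the state $z(k)$, and its first input $v(k)$ is applied. Shifting this plan and appending $\kappa(z_N)$ gives the *candidate* at time $k+1$. By (A1) and (A2), its cost vector $c_{k+1}$ satisfies
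$$c_{k+1}\le p_k-\ell(z(k),v(k))\le p_k-\alpha(|z(k)|)\mathbf 1. \tag{3}$$
If the origin is reached, $\kappa$ keeps the state there at zero cost, and no further decision is made. All cost vectors below are therefore positive.

### 2.2 Decision Schemes

**Definition 1 (Step).** A *step* is a quadruple $\sigma=(p,c,S,p^+)$ such that $S=Y+\mathbb R^m_{\ge0}$ for a compact set $Y\subset\mathbb R^m_{>0}$, $c\in S$, $c<p$, and $p^+$ is nondominated in $S$. The step is *forced* if $S=c+\mathbb R^m_{\ge0}$, in which case $p^+=c$.

**Definition 2 (Scheme).** A *scheme* is a set $\mathcal R$ of steps that contains all forced steps. A *closed loop* of $\mathcal R$ starts with any efficient plan and satisfies $(p_{k-1},c_k,S(z(k)),p_k)\in\mathcal R$ at all later decisions. The scheme is *stabilizing* on a class of problems at horizon $N$ if $z(k)\to0$ for all of its closed loops on these problems.

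Every rule that always returns a nondominated point contains the forced steps. A scheme may permit several values of $p^+$ for the same data, which models a preference that changes arbitrarily. Only convergence is demanded in Definition 2, since this makes the necessary conditions strongest. Lyapunov stability is addressed in Theorems 2 and 4.

Two special cases are of interest. A scheme is *memoryless* if membership of a step depends only on $(S,p^+)$. A *descent condition* is a set $D$ of pairs $(p,p^+)$ of positive vectors that contains all pairs with $p^+<p$ and is preserved when $p$ is increased or $p^+$ is decreased. It is identified with the scheme of all steps with $(p,p^+)\in D$. It is *convex* if the permitted $p^+$ form a convex set for each $p$.

**Definition 3 (Invariances).** Let maps of $\mathbb R^m$ act on all entries of a step or pair. A scheme or descent condition is

- *scale-free* if it is closed under $y\mapsto ty$ for all $t>0$,
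- *unit-free* if it is closed under $y\mapsto\operatorname{diag}(a)y$ for all $a>0$,
- *offset-free* if it is closed under $y\mapsto y+b$ for all $b\ge0$,
- *impartial* if it is closed under permutations of the objectives.

Independence of units and offsets is what normalization by the utopia and nadir points provides. Impartiality holds if, in addition to a symmetric construction, the preference may range over all of $\mathbb F$. Condition (1) has all four properties. Condition (2) has all of them except that it is not offset-free.

**Definition 4 (Mean).** A *mean* is a componentwise nondecreasing function $\Psi:\mathbb R^m_{>0}\to\mathbb R_{>0}$ with $\Psi(tp)=t\Psi(p)$ for $t>0$ and $\Psi(\mathbf 1)=1$.

Every mean satisfies $\min_ip_i\le\Psi(p)\le\max_ip_i$, and $p<p'$ implies $\Psi(p)<\Psi(p')$.

## 3 Realizing Decisions by Linear Systems

### 3.1 Quadratic Steps

Let $M_1,\dots,M_m$ be positive definite quadratic forms on $\mathbb R\times\mathbb R^d$, let $q(w):=(M_i(1,w))_{i}$, and let $0\in U\subseteq\mathbb R^d$. A step is *generated by* $(M,U)$ if
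$$S=q(U)+\mathbb R^m_{\ge0},\qquad c=q(0).$$
Then $p^+=q(w)$ for some $w\in U$. The step is *quadratic* if it can be generated with $U=\mathbb R^d$. Forced steps are quadratic, with $M_i(r,w)=c_ir^2+|w|^2$. The maps of Definition 3 preserve quadratic steps.

**Lemma 1 (Representation of steps).**

a) Every step of an LQ problem is quadratic.

b) Every step is generated by some $(M,U)$ with $U$ compact.

c) If $c<p$ and $p_i^+<c_i$ for some $i$, then the positive vectors $p,c,p^+$ belong to a quadratic step.

*Proof.* a) Let $\mathbf v^c$ be the candidate at $z\ne0$. Take for $M_i(r,w)$ the $i$-th cost of the plan $r\mathbf v^c+w$ at the state $rz$.

b) Assume $c\in Y$ and put $q_i(w)=w_i^2+\eta(1+|w|^2)$ for $w\in\mathbb R^m$. The equation $q(w)=y$ is solved by
$$w_i^2=y_i-\eta\,\frac{1+\sum_ly_l}{1+m\eta}.$$
For small $\eta>0$, the right-hand side is positive on $Y$. Take $U=q^{-1}(Y)$ and translate $w$ so that $q(0)=c$.

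c) Take $d=1$, $q_i(w)=p_i^++(c_i-p_i^+)(1-w)^2$, and $q_l(w)=c_l(1-w)^2+p_l^+w^2$ for $l\ne i$. The point $q(1)=p^+$ is nondominated because $w=1$ is the unique minimizer of $q_i$. ∎

### 3.2 Realization of Cycles

A *chain* from $p_0$ to $p_K$ is a sequence of steps $\sigma_k=(p_{k-1},c_k,S_k,p_k)$, $k=1,\dots,K$. Its fronts need not be related in any other way. The next theorem shows that linear dynamics impose no further relation either. The vectors $\pi_k$ in it are needed only for Theorem 6 and are zero otherwise.

**Theorem 1 (Realization).** Let $N\ge1$, and let a chain of quadratic steps satisfy $p_K=\lambda^2p_0$ with $\lambda>0$. Extend it to all $k\in\mathbb Z$ by $\sigma_{k+K}=\lambda^2\sigma_k$. Let vectors $\pi_k\ge0$ satisfy $\pi_{k+K}=\lambda^2\pi_k$ and $\pi_k+c_{k+1}<p_k$, and put $\Pi_k:=\pi_{k-1}+\dots+\pi_{k-N}$.

Then there are an LQ problem with horizon $N$ and Schur stable system matrix, and a trajectory $z(k)\neq0$ generated by efficient plans, such that

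i) $z(k+K)=\lambda z(k)$,

ii) the step at time $k$ is $(p_{k-1}+\Pi_{k-1},\ c_k+\Pi_k,\ S_k+\Pi_k,\ p_k+\Pi_k)$,

iii) the stage cost vector at time $k+N$ is at least $\pi_k$.

If $\lambda=1$, the same holds for arbitrary steps after a compact input constraint is added to the problem.

*Proof.* Let $\sigma_k$ be generated by $(M^k,U_k)$, with $p_k$ attained at $w_k$. After adding variables that enter every form by their square, the dimension $d$ is the same for all $k$. Choose $M^{k+K}=\lambda^2M^k$, with $w_k$ and $U_k$ periodic. Put
$$\mu:=\lambda^{1/K},\qquad \bar M^k:=\mu^{-2k}M^k,\qquad\bar\pi_k:=\mu^{-2k}\pi_k.$$
These data are $K$-periodic, and the hypothesis reads
$$\bar\pi_{k,i}+\mu^2\bar M_i^{k+1}(1,0)<\bar M_i^k(1,w_k). \tag{4}$$
A $K$-periodic problem is constructed first. It depends on a small $\varepsilon>0$ and on positive definite periodic forms $G_i^k$. These are specified below and tend to $\bar M^k_i$ as $\varepsilon\to0$. The inner product of $G_i^k$ is denoted by $\langle\cdot,\cdot\rangle_{k,i}$.

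**Dynamics:** The state is $z=(r,s_1,\dots,s_N)$ with $r\in\mathbb R^m$ and $s_j\in\mathbb R^d$, and the input is $v\in\mathbb R^d$. At time $k+N$, the update is
$$s_1^+=v,\qquad s_{j+1}^+=s_j,\qquad r_i^+=\mu\,\frac{\langle(r_i,s_N),(1,w_k)\rangle_{k,i}}{G_i^k(1,w_k)}.$$
For every choice of the forms $G_i^k$, this system has the trajectory
$$v(k)=\mu^kw_k,\qquad s_j(k)=\mu^{k-j}w_{k-j},\qquad r(k)=\mu^{k-N}\mathbf 1. \tag{5}$$

**Costs:** By (4), there are $\rho\in(0,1)$ and $C>0$ such that, for all small $\varepsilon$,
$$\bar\pi_{k,i}+\mu^2G_i^{k+1}(1,0)\le\rho^2G_i^k(1,w_k),\qquad G_i^k(a,w)\le\rho^{-1}G_i^k(a,0)+C|w|^2. \tag{6}$$
The second estimate is Young's inequality. At time $k+N$, define
$$L_i(z):=\bar\pi_{k,i}\frac{G_i^k(r_i,s_N)}{G_i^k(1,w_k)},\qquad H_i(z):=G_i^k(r_i,s_N)+C\sum_{j=1}^{N-1}\rho^{j-N}|s_j|^2,$$
and set
$$\ell_i:=L_i(z)+\varepsilon^2(|z|^2+|v|^2),\qquad F_i:=H_i+\varepsilon\sum_{l=1}^mH_l,\qquad\kappa:=0.$$

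**Terminal inequality:** The Cauchy–Schwarz inequality gives
$$(r_i^+)^2\le\mu^2\,G_i^k(r_i,s_N)/G_i^k(1,w_k).$$
Let $H_i^+$ and $F_i^+$ be the values at the next time under $v=0$. Both parts of (6) then yield $L_i+H_i^+\le\rho H_i$. Moreover, $\sum_lH_l$ is positive definite, uniformly for small $\varepsilon$. Hence $F_i$ is positive definite and
$$F_i-F_i^+-L_i\ge(1-\rho)\,\varepsilon\sum_lH_l\ge\varepsilon^2|z|^2$$
for small $\varepsilon$. This proves (A2) and the exponential stability of the uncontrolled system.

**Pareto fronts:** Consider a plan $(v_0,\dots,v_{N-1})$ at time $k$ on the trajectory (5), and write $v_0=\mu^kw$. The plan influences neither $r$ up to time $k+N$ nor $s_N$ up to time $k+N-1$. The terms $L_i$ along the prediction therefore add up to $\Pi_{k,i}$. The terminal state has $r=\mu^k\mathbf 1$ and $s_{N-j}=v_j$. Thus
$$J_i=\Pi_{k,i}+\mu^{2k}\Big[G_i^k(1,w)+\varepsilon\sum_lG_l^k(1,w)+\varepsilon^2\big(b_k+N|w|^2\big)\Big]+\sum_{j=1}^{N-1}\gamma_j|v_j|^2$$
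with $\gamma_j>0$. Here $\mu^{2k}b_k$ is the sum of the squares of those predicted state components that do not depend on the plan. By (5), $b_k$ is periodic and independent of $\varepsilon$ and $G$.

Now define the forms $G_i^k$ by the linear equations
$$G_i^k(a,w)+\varepsilon\sum_lG_l^k(a,w)=\bar M_i^k(a,w)-\varepsilon^2\big(b_ka^2+N|w|^2\big).$$
They have a unique solution, which tends to $\bar M^k$ as required. With this choice,
$$J_i=\Pi_{k,i}+M_i^k(1,w)+\sum_{j=1}^{N-1}\gamma_j|v_j|^2.$$
The upper image is therefore $S_k+\Pi_k$. The plan $(\mu^kw_k,0,\dots,0)$ is efficient, has cost $p_k+\Pi_k$, and generates (5). The candidate is the zero plan, whose cost is $c_k+\Pi_k$. Finally, $L_i=\pi_{k,i}$ at time $k+N$.

**Time invariance:** Apply the cyclic reformulation of periodic systems [13]. That is, take $K$ copies of the state and input, map copy $k$ to copy $k+1$ modulo $K$ by the dynamics of time $k$, and add the costs of all copies. The result is an LQ problem. If only one copy has a nonzero state, any input to the other copies adds a positive amount to every objective. Hence the upper images and efficient plans are unchanged.

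For $\lambda=1$ and arbitrary steps, use Lemma 1b) and constrain the input of copy $k$ to $U_k$. Since $\mu=1$ and $0\in U_k$, the proof is unchanged. ∎

## 4 Stabilizing Decision Schemes

The classes $\mathcal L$ and $\mathcal N$ are treated together. The *relevant* steps of a scheme are its quadratic steps for $\mathcal L$ and all of its steps for $\mathcal N$.

### 4.1 Necessary Conditions

**Theorem 2 (Converse theorem).** Let a scale-free scheme be stabilizing on $\mathcal L$ or on $\mathcal N$ at some horizon $N\ge1$. Then there is a mean $\Psi$ with
$$\Psi(p^+)\le\Psi(p)\quad\text{for all relevant steps.} \tag{7}$$
For the class $\mathcal L$, every scale-free scheme satisfies exactly one of the following.

a) A mean with (7) exists, and the origin is Lyapunov stable for every LQ problem and every horizon.

b) For every horizon, some LQ problem with a Schur stable system matrix has an exponentially diverging closed loop.

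*Proof.* **Construction of the mean:** Write $p\rightsquigarrow p'$ if a chain of relevant steps leads from $p$ to $p'$. This relation is transitive and invariant under scaling. The forced steps give $p\rightsquigarrow p'$ whenever $p'<p$. Define
$$\Psi(p):=\inf\{t>0\mid t\mathbf 1\rightsquigarrow p\}.$$
Then $\Psi$ is homogeneous, $0\le\Psi(p)\le\max_ip_i$, and $p\rightsquigarrow p'$ implies $\Psi(p')\le\Psi(p)$. If $p'\le p$, then $(1+\eta)p\rightsquigarrow p'$ for all $\eta>0$, so $\Psi$ is nondecreasing. If $\Psi(\mathbf 1)=1$, it follows that $\Psi$ is a mean satisfying (7).

**Instability:** If $\Psi(\mathbf 1)<1$, there is a chain from $t\mathbf 1$ to $\mathbf 1$ with $t<1$. For any $\lambda\ge1$ with $\lambda^{-2}>t$, prepend the forced step from $\lambda^{-2}\mathbf 1$ to $t\mathbf 1$. Apply Theorem 1 with $\pi_k=0$. For $\mathcal L$, a value $\lambda>1$ gives b). For $\mathcal N$, the value $\lambda=1$ gives a nonzero periodic closed loop. In both cases the scheme is not stabilizing.

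**Stability:** Let (7) hold, and consider an LQ problem. By (A2), the plan generated by $\kappa$ has costs of at most $F_i(z(0))$. The first plan is efficient, so $p_{0,i}\le F_i(z(0))$ for some $i$. The objectives are positive definite forms in the state and the plan, so their ratios are bounded. For a constant $C$, this gives
$$\alpha(|z(k)|)\le\min_ip_{k,i}\le\Psi(p_k)\le\Psi(p_0)\le\max_ip_{0,i}\le C|z(0)|^2.$$
This proves a) and excludes b). ∎

The counterexamples can be started at the forced step, where the efficient plan is unique. No initialization rule can therefore avoid them.

**Theorem 3 (Invariances determine the mean).** Let a scheme satisfy (7) for some mean. Then, for a fixed $\beta\in\mathbb F$ or a fixed index $i$, all relevant steps satisfy the following conditions.

| The scheme is | Necessary condition | If it is also impartial |
|---|---|---|
| unit-free | $\prod_l(p_l^+)^{\beta_l}\le\prod_lp_l^{\beta_l}$ | $\beta=\mathbf 1/m$ is valid |
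| offset-free | $\beta^\top p^+\le\beta^\top p$ | $\beta=\mathbf 1/m$ is valid |
| unit-free and offset-free | $p_i^+\le p_i$ | $p^+\le p$ |

*Proof.* **Unit-free schemes:** Let $E$ be the set of the vectors $\log p^+-\log p$ of all relevant steps. Suppose that the convex hull of $E$ contains a positive vector. After approximating the coefficients by rationals, some finite sum of elements of $E$ is positive. Rescale the corresponding steps so that each starts where the previous one ends. This gives a chain from some $p$ to some $p'>p$, contrary to (7).

The convex hull of $E$ can therefore be separated from $\mathbb R^m_{>0}$. This gives $\beta\in\mathbb F$ with $\beta^\top e\le0$ for all $e\in E$.

**Offset-free schemes:** The same argument applies to the vectors $p^+-p$. The chain is started at $t\mathbf 1$, with $t$ so large that all required translations are nonnegative.

**Both invariances:** Take $\beta$ from the first row and an index with $\beta_i>0$. Add an offset $b$ to all other objectives and let $b\to\infty$. Their ratios $(p_l^++b)/(p_l+b)$ tend to one, which leaves $p_i^+\le p_i$.

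**Impartial schemes:** The valid vectors $\beta$ form a nonempty convex set that is invariant under permutations, so it contains $\mathbf 1/m$. In the last row, permutations carry the index $i$ to every other index. ∎

### 4.2 Sufficient Conditions

An arbitrarily small margin turns the necessary condition (7) into a sufficient one. For the linearized geometric mean, no margin is needed.

**Theorem 4 (Stabilizing conditions).** Consider a problem in $\mathcal N$ with any horizon. Let all steps of a closed loop satisfy one of the following conditions:

a) $\Psi(p^+)\le(1-\theta)\Psi(p)+\theta\Psi(c)$, for a fixed mean $\Psi$ and $\theta\in(0,1]$;

b) $\sum_i\beta_ip_i^+/p_i\le1$, for a fixed $\beta\in\mathbb F$ with $\beta>0$. In this case, put $\Psi(p):=\prod_ip_i^{\beta_i}$.

Then $z(k)\to0$. Both conditions are recursively feasible. The origin is Lyapunov stable if the first plan satisfies $\Psi(p_0)\le\alpha_F(|z(0)|)$ whenever $z(0)\in\mathbf Z_0$, which can always be arranged. Case b) does not require (A4).

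*Proof.* **Feasibility:** By (A3), there is an efficient plan with $p^+\le c$, and it satisfies both conditions. In the same way, the plan generated by $\kappa$ yields an efficient first plan with $p_0\le\alpha_F(|z(0)|)\mathbf 1$.

**Stability:** In case a), $\Psi(p_k)$ is nonincreasing by (3). In case b), put $y_i:=p_{k+1,i}/p_{k,i}$ and $h(y):=y-1-\log y\ge0$. Then
$$\log\Psi(p_{k+1})-\log\Psi(p_k)=\sum_i\beta_i\log y_i\le-\sum_i\beta_ih(y_i)\le0. \tag{8}$$
In both cases, $\alpha(|z(k)|)\le\Psi(p_k)\le\Psi(p_0)$, which gives Lyapunov stability.

**Attractivity:** Suppose that $\alpha(|z(k)|)\ge a>0$ at infinitely many times. At these times, $p_k\le C\mathbf 1$ for a constant $C>a$. In case a), this follows from (A4). In case b), it follows from $p_k\ge a\mathbf 1$ and $\Psi(p_k)\le\Psi(p_0)$. By (3),
$$c_{k+1}\le(1-a/C)\,p_k.$$
In case a), this gives $\Psi(p_{k+1})\le(1-\theta a/C)\Psi(p_k)$.

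In case b), efficiency gives an index with $p_{k+1,i}\le c_{k+1,i}$. Since $h$ decreases on $(0,1]$, the left-hand side of (8) is at most $-h(1-a/C)\min_l\beta_l$.

Thus $\Psi(p_k)$ shrinks by a fixed factor infinitely often and tends to zero. This contradicts $\Psi(p_k)\ge a$ at those times. ∎

**Remark 1 (Relation to [1]).** Condition (1) implies (2). The convergence proof uses efficiency only to exclude strict dominance by the candidate, which is the requirement made in [1]. The DM methods of that paper can therefore be run with (2) in place of (1), for any sequence of preferences. One constraint replaces $m$ constraints, and convex problems remain convex.

The gain can be large. Let the front lie on the line $J_1+J_2=3$, with $c=(1,2)$ and $p=c+\tau\mathbf 1$. Here $\tau$ represents the cost of one sampling interval. Condition (1) confines $J_1$ to $[1-\tau,1+\tau]$. Condition (2) permits every point of the front with $J_1\le1$, however small $\tau$ is.

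**Remark 2 (A single optimization).** For fixed $\beta\in\mathbb F$ with $\beta>0$, a minimizer of $\sum_i\beta_iJ_i/p_i$ satisfies b), because the candidate does. Normalizing the weights by the previous costs thus gives a unit-free stabilizing controller that needs neither the IM nor a cost constraint.

### 4.3 The Largest Decision Spaces

**Theorem 5 (Exact characterizations).** Fix one of the classes $\mathcal L$, $\mathcal N$ and any horizon $N\ge1$.

a) A unit-free, offset-free and impartial scheme is stabilizing if and only if all relevant steps satisfy (1).

b) A unit-free, impartial and convex descent condition is stabilizing if and only if all of its pairs satisfy (2).

c) A scale-free memoryless scheme is stabilizing if and only if there is a mean $\Psi$ such that $p^+$ minimizes $\Psi$ over $S$ in all relevant steps. The mean can be chosen as a weighted geometric mean if the scheme is unit-free, as a weighted sum if it is offset-free, and as a single objective if it is both.

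*Proof.* Sufficiency follows from Theorem 4, together with Lemma 1a) for $\mathcal L$. Case b) of that theorem applies to a) and b), and its case a) with $\theta=1$ applies to c). Necessity in a) follows from Theorems 2 and 3.

For b), suppose that a pair in $D$ violates (2). After a change of units, it is $(\mathbf 1,y)$ with $\sum_ly_l>m$. If $y\ge\mathbf 1$, lower the smallest component to just below one. As $m\ge2$, the sum still exceeds $m$. One may thus assume $y_i<1$ for some $i$. By convexity, $D$ contains $(\mathbf 1,y^t)$ for $0<t<1$, where
$$y^t:=(1-t)(1-t^2)\mathbf 1+ty=\mathbf 1+t(y-\mathbf 1)+O(t^2).$$
For small $t$, one has $y_i^t<1$ and $\prod_ly_l^t>1$. By Lemma 1c), with $c$ close to $\mathbf 1$, this pair belongs to a quadratic step. This contradicts Theorems 2 and 3.

For c), take $\Psi$ from Theorem 2 or Theorem 3. Consider a relevant step and any nondominated $y\in S$. Since the scheme is memoryless, it contains $((1+\eta)y,y,S,p^+)$ for all $\eta>0$. This step is relevant too, as a translation of $w$ shows in the quadratic case. Hence $\Psi(p^+)\le(1+\eta)\Psi(y)$. Letting $\eta\to0$ and using monotonicity shows that $p^+$ minimizes $\Psi$ over $S$. ∎

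Part a) is the converse of the stability theorem of [1]. Part b) shows how much is gained by giving up offset invariance. For stabilization this is natural, since zero is the cost at the fixed point. By part c), a stabilizing rule that sees only the normalized front must always minimize the same objective.

### 4.4 Closed-Loop Performance

**Theorem 6 (Performance).** Fix a horizon $N\ge1$, an index $i$ and $\theta\in(0,1]$. A unit-free scheme guarantees
$$\sum_{k=0}^\infty\ell_i(z(k),v(k))\le p_{0,i}/\theta \tag{9}$$
for all closed loops on $\mathcal L$ if and only if all of its quadratic steps satisfy
$$p_i^+\le(1-\theta)p_i+\theta c_i. \tag{10}$$
If all of its steps satisfy (10), then (9) holds on $\mathcal N$.

*Proof.* **Sufficiency:** By (3) and (10), $\theta\ell_i(z(k),v(k))\le p_{k,i}-p_{k+1,i}$. Summation gives (9).

**Necessity:** Let $(p,c,S,p^+)$ be a quadratic step of the scheme. Fix $t\in(0,1)$ and an integer $L\ge1$. Put $\Delta:=\operatorname{diag}(tp_l^+/p_l)$ and $\pi:=t(p-c)$. Consider the following block of $N+1$ steps from $p/t$ to $p^+=\Delta p/t$. The first $N$ steps are forced and end at
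$$t^{-(N-j)/N}p-\pi,\qquad j=1,\dots,N.$$
The last step is $(p-\pi,c,S,p^+)$, which is a step because $p-\pi>c$.

Concatenate the images of this block under $\Delta^0,\dots,\Delta^{L-1}$. Close the chain by a forced step to $\lambda^2p/t$ with small $\lambda$. Within one period, set $\pi_{j(N+1)}:=\Delta^j\pi$ for $0\le j<L$, and let all other $\pi_k$ vanish. The hypotheses of Theorem 1 hold.

In the resulting problem, the $N$ forced cost vectors of block $j$ are raised by $\Delta^j\pi$. These steps remain forced, and the last step of the block becomes $\Delta^j(p,c,S,p^+)$. The trajectory is therefore a closed loop of the scheme. Start it at the first forced step, where the cost vector is at most $p/t$. Then (9) and Theorem 1iii) give
$$t(p_i-c_i)\sum_{j=0}^{L-1}\Big(\frac{tp_i^+}{p_i}\Big)^j\le\frac{p_i}{t\theta}.$$
Let $t\to1$ and then $L\to\infty$. It follows that $p_i^+<p_i$ and $\theta(p_i-c_i)\le p_i-p_i^+$, which is (10). ∎

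For $\theta=1$, this shows that the conditions of [3] and [4] cannot be relaxed among unit-free schemes without losing the respective bounds (9). By Lemma 1c), condition (1) permits quadratic steps with $p_i^+=p_i$. On its own, it therefore guarantees (9) for no $\theta>0$.

### 4.5 Long Horizons and Common Terminal Costs

The problem in Theorem 1 depends on the horizon and uses a different terminal cost for each objective. For descent conditions, neither feature is needed. The construction below resembles procrastination in time-inconsistent planning [14]: every plan intends to stop after one more move, and the next decision postpones the stop.

**Theorem 7 (All horizons at once).** Let $D$ be a scale-free descent condition whose steps satisfy (7) for no mean. Then there is one LQ problem with a nilpotent system matrix and $F_1=\dots=F_m$ that has the following property. For every $N\ge3$, and for $N=\infty$ without terminal cost, some closed loop satisfies $D$, applies only individual minima, and diverges exponentially.

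*Proof.* **Preparing the chain:** The proof of Theorem 2 gives a chain with $p_K=\lambda^2p_0$ and $\lambda>1$. Each step has an index $i_k$ with $p_{k,i_k}<p_{k-1,i_k}$. Wherever $i_k=i_{k+1}$, counted cyclically, repeat the vector $p_k$ and assign a different index to the new pair. Then multiply the $k$-th vector by $t^k$, with $t<1$ so close to one that the chain still expands.

Since $D$ is scale-free and monotone, all consecutive pairs now lie in its interior. Dividing out the growth gives $\mu>1$ and periodic sequences $\bar p_k$, $i_k$ with
$$(\bar p_k,\mu^2\bar p_{k+1})\in\operatorname{int}D,\qquad i_k\ne i_{k+1},\qquad\mu^2\bar p_{k+1,i_{k+1}}<\bar p_{k,i_{k+1}}.$$

**The problem:** The state is $(s,y)\in\mathbb R^2$, the input is scalar, and
$$s^+=\mu v,\qquad y^+=s-v.$$
Put $a_{k,l}:=\bar p_{k,l}-\mu^2\bar p_{k+1,l}>0$ for $l=i_{k+1}$, and $a_{k,l}:=\bar p_{k,l}$ otherwise. For small $\delta>0$, the stage costs at time $k$ are
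$$\ell_l=[l=i_k]\,\bar p_{k,l}s^2+[l\ne i_k]\,a_{k,l}v^2+[l=i_{k-1}]\,\delta y^2+\delta^3(s^2+y^2+v^2),$$
where $[\cdot]$ is the indicator of a condition. With $\kappa=0$, the common terminal cost $C(2s^2+y^2)$ satisfies (A2) for large $C\ge1$. The problem is made time-invariant as in Theorem 1. All constants below are independent of $\delta$, $k$ and $N$.

**The individual minimum:** Let $|y|\le|s|$ at time $k$, and put $i:=i_k$. The plan $(s,0,0,\dots)$ passes through $(\mu s,0)$ and $(0,\mu s)$ and then stays at the origin. Its cost vector is $s^2(\bar p_k+O(\delta))$. Its $i$-th cost is $s^2(\bar p_{k,i}+O(\delta^3))$, whereas every plan has $J_i\ge\bar p_{k,i}s^2$.

Let $e$ be the difference between this plan and the minimizer of $J_i$. Since $J_i$ is quadratic, the difference of the two values of $J_i$ equals the $i$-th cost of $e$ from the zero state. That cost is thus $O(\delta^3)s^2$. For each $j<N$, it contains one of two terms:

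- If $i\ne i_{k+j}$, it contains $a_{k+j,i}e_j^2$.
- If $i=i_{k+j}$, it contains at least $\delta(\mu e_{j-1}-e_j)^2$, where $e_{-1}:=0$. For $j\ge1$, the index $j-1$ then falls under the first case.

Consequently $\sum_je_j^2=O(\delta^2)s^2$. Each predicted state depends on at most two inputs, so the minimizer of $J_i$ also has the cost vector $s^2(\bar p_k+O(\delta))$. It leads to $s^+=\mu s(1+O(\delta))$ and $|y^+|=O(\delta)|s|$.

**The closed loop:** Start at $(1,0)$ and apply the minimizer of $J_{i_k}$ at time $k$. For small $\delta$, the bound $|y|\le|s|$ persists and $|s|$ grows exponentially. Up to a common factor, consecutive cost vectors are within $O(\delta)$ of $(\bar p_k,\mu^2\bar p_{k+1})$, so they lie in $D$. ∎

The necessity proofs of Theorem 5a) and b) use only (7). For descent conditions, their conclusions therefore hold even if a suitable horizon $N\ge3$ may be chosen separately for each problem.

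## 5 Example

This section shows that a compromise between two objectives can itself destabilize a system. Fix $\gamma\in(0,1/2]$, and put $\Lambda:=8/\gamma$ and $\varepsilon:=\gamma/(4+4\Lambda^2)$. The state is $z=(x_1,x_2,y_1,y_2)$, and
$$x_1^+=\Lambda v_2,\qquad x_2^+=\Lambda v_1,\qquad y_i^+=x_i-v_i,$$
$$\ell_1=y_1^2+v_2^2+\varepsilon(|z|^2+|v|^2),\qquad\ell_2=y_2^2+v_1^2+\varepsilon(|z|^2+|v|^2).$$
In this section, subscripts of $v$ denote input components. Without input, the state vanishes after two steps. The common terminal cost $3|x|^2+2|y|^2$ satisfies (A2) with $\kappa=0$.

Let $\Phi$ be the pay-off matrix, whose columns are the cost vectors of the two IM. Its row-wise minimum and maximum are the utopia point $\mathcal J_{\rm UP}$ and the nadir point $\mathcal J_{\rm NP}$. An efficient plan is called a *$\gamma$-compromise* if
$$\mathcal J\le\gamma\mathcal J_{\rm UP}+(1-\gamma)\mathcal J_{\rm NP}.$$

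**Proposition 1 (Compromises diverge).** Let $N\ge3$ or $N=\infty$, and let $x(0)=(1,0)$. If a $\gamma$-compromise is applied at every time, then $|x(k)|\ge2^k$.

*Proof.* By symmetry and induction, it suffices to consider one step from $x=(s,0)$. The variables driven by $x_2$ and the first value of $v_2$ form a decoupled subsystem that starts at zero. Every efficient plan therefore begins with $v_2=0$, so that $x_1^+=0$.

Let $\hat J_i:=J_i-\ell_i(z,0)$. The plan with first input $(s,0)$, followed by zeros, has $\hat J_1=\varepsilon(1+2\Lambda^2)s^2$. The zero plan has $\hat J_2=\varepsilon s^2$. Every plan satisfies $\hat J_1\le(1+1/\varepsilon)\hat J_2$, so the second IM has $\hat J_1\le(1+\varepsilon)s^2$. The first input of a $\gamma$-compromise thus satisfies
$$(s-v_1)^2\le\hat J_1\le\big(1-\gamma+\varepsilon(2+2\Lambda^2)\big)s^2=(1-\gamma/2)s^2.$$
Hence $|v_1|\ge\gamma|s|/4$ and $|x_2^+|\ge2|s|$. ∎

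Without a cost constraint, all six methods of [1] return $\gamma$-compromises for this problem whenever the preference satisfies $\beta\ge\gamma\mathbf 1$.

- The four Pascoletti–Serafini methods advance along a ray through $\Phi\beta$ with a negative direction. By convexity, $\Phi\beta$ belongs to the upper image, so the result satisfies $\mathcal J\le\Phi\beta$.
- For the normalized weighted sum, note that the normalized costs on the segment between the two IM plans are $(t^2,(1-t)^2)$. The optimal value is therefore at most $\beta_1\beta_2$. Normalized costs are nonnegative, so again $\mathcal J\le\Phi\beta$.
- The knee point is the normalized weighted-sum solution for $\beta=(1/2,1/2)$.

Proposition 1 makes no assumption on how the plan is chosen. On this system, a stabilizing controller of any kind, with any amount of memory, must at some times refuse a $\gamma$-compromise.

## 6 Conclusion

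This paper derived necessary conditions for stability in MOMPC. A scale-free scheme with one-step memory that stabilizes all LQ problems keeps a fixed mean of the objectives from increasing on these problems, and its invariances determine that mean. Componentwise descent is thereby identified as the exact requirement for unit-free, offset-free and impartial schemes. Without offset invariance, the single inequality (2) is the largest convex, unit-free and impartial stabilizing descent condition. For unit-free schemes, individual performance bounds require an interpolation toward the candidate cost.

The necessary conditions concern guarantees for a whole class of problems in the nominal setting, and a particular plant may tolerate more. They do not cover schemes with longer memory, such as accumulated cost budgets. Outside the cases of Theorem 5, the margin $\theta$ separates the necessary condition for convergence from the sufficient one. Closing this gap and treating longer memory remain open.
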